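# How much of the past does a compression-based predictor use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryabko's predictor for real-valued time series mixes Krichevsky estimators over all quantization levels and all Markov orders. It is known to be consistent when the differential entropy rate is finite. We ask how much of the past it uses when this assumption is dropped. Let $D_s$ be $s$ minus the entropy of the first $s$ binary digits of one observation, and let $I_k$ be the mutual information between an observation and the $k$ preceding ones. We prove the following.

i) The predictor is consistent for all stationary ergodic sources with a given marginal and bounded $I_k$ if and only if $D_{2s}-D_s\to0$.

ii) If $D_{as}-D_s\to c\log a$ with $c>0$, then for a class of mixing sources it converges to the best predictor of order $k$, where $k$ is the maximizer, assumed unique, of $I_k-c\log(k+1)$. In particular, it can ignore the past of a Markov chain that has a density.

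iii) A different way of mixing removes the defect. It turns any universal code into one predictor that is weakly consistent for every stationary ergodic source, consistent in total variation whenever the law of an observation given the past has a density, and consistent in divergence whenever the entropy rate is finite.

**Keywords:** time series, on-line prediction, universal coding, Markov order, quantization, inconsistency, regression.

## 1 Introduction

Let $X_1,X_2,\dots$ be a stationary ergodic time series with values in $[0,1)$ and an unknown law. Ryabko [12] proposed to predict such a series by data compression. One keeps $s$ binary digits of each observation, applies a universal code, converts the code length into a density, and mixes these densities over $s$. The code written out in [12] is the measure $R$ of [11], which is itself a mixture over Markov orders $k$. We denote the resulting double mixture by $r$.

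The consistency theorems of [12] assume a finite relative entropy rate. Suzuki [13] extended the construction to other reference measures, which allows for atoms at known positions. Dębowski [5] proved universality for every finite reference measure and derived estimates that converge in total variation, again under finite entropy. Prediction itself needs no such assumption, since weakly consistent estimates of the conditional law exist for all stationary ergodic processes [1, 10]. As $r$ contains models of every order and every precision, one might expect it to learn the regression function in all cases.

We show that it does not, and we find what it learns instead. The informal reason is that memory and precision compete for the same data. A model of order $k$ and level $s$ has about $2^{s(k+1)}$ parameters, so a sample of size $t$ supports $s\approx(\log t)/(k+1)$. Its log-likelihood per letter is then about
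$$I_k+D_{(\log t)/(k+1)} .$$
If $D_s$ is bounded, the second term eventually stops depending on $k$. Otherwise the mixture may prefer a sharper picture of the marginal to a longer memory, however large the sample.

Two earlier negative results are related. Knuth, Castle and Wheeler [9] observed that rounded data drive the Bayesian histogram for independent observations to very fine bins. Csiszár and Shields [4] showed that on a fixed finite alphabet the Krichevsky estimators can *overestimate* the Markov order. Here the order is underestimated, and the forecast stays biased. We know of no earlier analysis of the order selected by $r$.

Section 2 describes the predictor and bounds the likelihoods of its components. Section 3 gives the criterion of consistency and the selected order; these results concern the measure $R$ with dyadic partitions. Section 4 constructs the corrected predictor from an arbitrary universal code. Section 5 gives examples. Convergence of predictors is understood in mean or in probability throughout.

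## 2 The compression-based predictor

### 2.1 Sources and the error of prediction

We extend the process to negative times. Logarithms are binary, $\ell=\log t$, $\lambda$ is Lebesgue measure, and $\|\cdot\|$ is the norm of $L^1(\lambda)$. We use Pinsker's inequality in the form $KL(p\|q)\ge\frac12\|p-q\|^2$.

Let $x^{[s]}$ be the dyadic interval of length $2^{-s}$ that contains $x$. The *histogram of level $s$* of a distribution $\mu$ is the density $2^s\mu(x^{[s]})$. Let $\pi$ be the law of $X_0$, and let $P_i$ be the conditional law of $X_i$ given the whole past $X_{<i}$. Their histograms are denoted by $\pi_s$ and $p_i^s$. The density of $P_i$, if it exists, is $p_i$. Put
$$D_s=E\log\pi_s(X_0)=s-H(X_0^{[s]}),\qquad I_k=I(X_0;X_{-k},\dots,X_{-1}),\qquad I=\lim_k I_k .$$
The sequence $D_s$ is nondecreasing, and for real $u$ we write $D_u=D_{\lfloor u\rfloor}$. We have
$$E\log p_0^s(X_0)=D_s+I(X_0^{[s]};X_{<0})\le D_s+I. \tag{1}$$
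The left side increases to the relative entropy rate $h=D_\infty+I$. Thus the assumption $h<\infty$ of [12] says that both $D_\infty$ and $I$ are finite.

We say that $\pi$ has *index* $c\in[0,\infty]$ if $D_{au}-D_u\to c\log a$ as $u\to\infty$, for every $a>1$.

A predictor is a sequence of densities $g_i$, where $g_i$ depends on $X_1,\dots,X_{i-1}$. It is *consistent* for a source if
$$\frac1t\sum_{i=1}^tE\Big|\int fg_i\,d\lambda-\int f\,dP_i\Big|\to0\qquad\text{for every } f\in C[0,1].$$
By stationarity and martingale convergence, nothing changes if $P_i$ is replaced by the conditional law given $X_1,\dots,X_{i-1}$. So this is the conclusion of Theorem 8 of [12], restricted to continuous $f$.

### 2.2 The mixture over levels and orders

Fix a level $s\ge0$ and an order $k\ge0$. The context at time $i$ is $v_i=(X_{i-k}^{[s]},\dots,X_{i-1}^{[s]})$. Let $N_i(v,B)$ be the number of $n$ with $k<n<i$, $v_n=v$ and $X_n\in B$, and let $N_i(v)=N_i(v,[0,1))$. The Krichevsky predictor, written as a density, is
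$$q_i^{s,k}(x)=\frac{1+2N_i(v_i,x^{[s]})}{1+2^{1-s}N_i(v_i)}\quad(i>k),\qquad q_i^{s,k}=1\quad(i\le k). \tag{2}$$
With the weights $\omega_n=1/\log(n+1)-1/\log(n+2)$ of [12], define
$$Q_t^{s,k}=\prod_{i=1}^tq_i^{s,k}(X_i),\qquad r(X_1\dots X_t)=\sum_{s,k\ge0}\omega_{s+1}\omega_{k+1}Q_t^{s,k}.$$
The posterior weight $W_t(s,k)$ is the share of the term $(s,k)$ in this sum. The predictor defined by $r$ is $r_{t+1}=\sum_{s,k}W_t(s,k)\,q_{t+1}^{s,k}$.

The *gain* of a set $\mathcal A$ of models $(s,k)$ is
$$\frac1t\log\sum_{(s,k)\in\mathcal A}\omega_{s+1}\omega_{k+1}Q_t^{s,k}.$$
A set is *negligible* if its posterior weight tends to zero in probability. This is so if, with probability tending to one, the gain of some other set exceeds its gain by a fixed positive amount.

Counts can only decrease when the level or the order increases. Hence
$$q_i^{s,k'}(x)\le1+2N_i(v_i,x^{[S]})\qquad(s\ge S,\ k'\ge k), \tag{3}$$
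where the count on the right is that of the model $(S,k)$. We also need a version of the usual redundancy bound that is uniform in the alphabet.

**Lemma 1.** *Let $\psi(y)=2y\log(2+4/y)$. For any histograms $g(\cdot|v)$ of level $s$, indexed by the contexts,*
$$\log Q_t^{s,k}\ge\sum_{i=k+1}^t\log g(X_i|v_i)-t\,\psi(2^{s(k+1)}/t).$$

*Proof.* Let $m=2^s$, and consider a context that occurs $n$ times, with letter counts $n_a$. In terms of rising factorials, its Krichevsky probability is $\prod_a(1/2)_{n_a}/(m/2)_n$. We have
$$(1/2)_n\ge\frac{n!}{2n+1},\qquad (m/2)_n\le n!\binom{n+m}{m}\le n!\,e^m\Big(1+\frac nm\Big)^m,\qquad\prod_a(2n_a+1)\le\Big(1+\frac{2n}m\Big)^m.$$
Also $\prod_an_a!/n!\ge\prod_a\theta_a^{n_a}$ for every probability vector $\theta$. So the loss in this context is at most $2m\log(2+4n/m)$. Now sum over the $m^k$ contexts and use concavity. ∎

The function $\psi$ is increasing, $\psi(0+)=0$ and $\psi(1)<6$.

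### 2.3 Bounds on the gain for mixing sources

We call a source *regular with constant $C$* if
$$C^{-1}\pi\le P_i\le C\pi\quad\text{a.s.},\qquad\sum_n\phi(n)^{1/2}<\infty .$$
Here $\phi(n)$ is the supremum of $|P(F|G)-P(F)|$ over $F\in\sigma(X_{\ge n})$ and $G\in\sigma(X_{\le0})$ with $P(G)>0$. For a Markov chain of finite order the first condition implies the second, by Doeblin's theorem. A regular source has $I\le\log C$, and its marginal can be arbitrary.

Ibragimov's inequality [8] states that $|\mathrm{Cov}(\xi,\eta)|\le2(\phi(n)E\xi^2E\eta^2)^{1/2}$ if $\xi$ depends on $X_{\le0}$ and $\eta$ on $X_{\ge n}$. For fixed $k$ it gives
$$\mathrm{Var}\sum_i\xi_i\le\mathrm{const}\cdot\sum_iE\xi_i^2\qquad\text{if each }\xi_i\text{ is a function of }X_{i-k},\dots,X_i. \tag{4}$$
In particular, since $E\log^2\pi_S(X_0)=O(S^2)$,
$$\frac1t\sum_{i\le t}\log\pi_S(X_i)=D_S+o_P(1)\qquad\text{if }S=O(\ell). \tag{5}$$

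**Lemma 2.** *Let the source be regular, let $k$ be fixed, and let $S=S(t)\to\infty$ be nonrandom integers with $S=O(\ell)$. Put $Y_i=\log^+\pi_S(X_i)$. Then*

*i) the model $(S,k)$ has gain at least $D_S+I_k-\psi(2^{S(k+1)}/t)-o_P(1)$;*

*ii) the set of all models of level at most $S$ has gain at most $D_S+\log C+o_P(1)$;*

*iii) the set of models of level at least $S$ and order at least $k$ has gain at most*
$$E\big(Y_0+\dots+Y_k+\ell-(k+1)S\big)^++O_P(1).$$

*Proof.* i) Apply Lemma 1 with $g(x|v)=2^SP(X_0\in x^{[S]}\mid v_0=v)$. The mean of $\log g(X_i|v_i)$ is $D_S+I(X_0^{[S]};v_0)$, and the last term tends to $I_k$. Since $g/\pi_S\in[C^{-1},C]$, inequality (4) shows that the average is within $o_P(1)$ of this mean. The prior weights contribute $o(1)$.

ii) For $s\le S$ and any order $k'$, the conditional mean of $q_i^{s,k'}(X_i)/\pi_S(X_i)$ given the past is at most $C$. So the weighted sum of the likelihoods, divided by $C^t\prod_i\pi_S(X_i)$, has mean at most one. Apply Markov's inequality, as in Barron's argument [2], and then (5).

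iii) Let $n_i=N_i(v_i,X_i^{[S]})$ in the model $(S,k)$, and let $\theta_i=\prod_{a=0}^k\pi(X_{i-a}^{[S]})$. For $n<i$,
$$E\Big[\frac{\mathbf 1\{X_i^{[S]}=X_n^{[S]}\}}{\pi(X_i^{[S]})}\,\Big|\,X_{<i}\Big]\le C.$$
Apply this successively at the times $i,i-1,\dots,i-k$, which is legitimate even if the two blocks overlap. Summing over $n$ shows that $V_i=n_i/(t\theta_i)$ has mean at most $C^{k+1}$. By (3), the logarithm of the $i$th factor of each likelihood in question is at most
$$\log(1+2V_i)+\log^+(t\theta_i)\le\log(1+2V_i)+\big(Y_{i-k}+\dots+Y_i+\ell-(k+1)S\big)^+.$$
The average of the first terms has bounded mean. By (4), the average of the second terms is within $o_P(1)$ of its mean. ∎

## 3 The memory of the predictor

### 3.1 Complete loss of memory

We begin with conditions under which the predictor treats a dependent series as independent.

**Theorem 1.** *Suppose that $D_s\to\infty$ and $\limsup D_s/s<1$, and let $C_0\ge1$. There are numbers $0<\gamma<\gamma'<1$, depending only on $\pi$ and $C_0$, with the following property. Let the source be regular with marginal $\pi$ and constant $C\le C_0$, and let $t\to\infty$ along a set on which*
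$$\liminf\,(D_{\gamma'\ell}-D_{\gamma\ell})>\log C.$$
*Then*

*i) the posterior weight of order $0$ tends to one in probability;*

*ii) there are random $w_t\in[0,1]$ such that for every $f\in C[0,1]$*
$$\int fr_{t+1}\,d\lambda=(1-w_t)\int f\,d\pi+w_t\int f\,d\lambda+o_P(1).$$

*If in addition $\pi$ has index $\infty$, then i) and ii) hold along all $t$, for every regular source with marginal $\pi$.*

*Proof.* Choose $d>0$ with $\limsup D_s/s<1-d$, and then $\gamma<1$ with $2(1-\gamma)/\gamma<d/(2C_0)$. Let $\gamma'=(1+\gamma)/2$ and $S=\lfloor\gamma\ell\rfloor$, so that $S\le\ell\le2S$ for large $t$. For $y_0,y_1\in[0,S]$,
$$(y_0+y_1+\ell-2S)^+\le\frac{\ell-S}S(y_0+y_1)+\frac{y_0y_1}S.$$
Indeed, this holds at the four corners, and in each variable the left side is convex and the right side is affine.

We have $0\le Y_i\le S$. Also $EY_0\le D_S+1$, because $-y\log y<1$. Regularity gives $E(S-Y_1|X_{\le0})\ge(S-EY_1)/C\ge dS/C_0$ for large $t$, so $EY_0Y_1/S\le(1-d/C_0)EY_0$. By Lemma 2 iii), the models with $s\ge S$ and $k\ge1$ have gain at most
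$$\Big(1-\frac d{2C_0}\Big)(D_S+1)+O_P(1).$$
By Lemma 2 ii), the models with $s\le S$ have gain at most $D_S+\log C+o_P(1)$. By Lemma 2 i), the model $(\lfloor\gamma'\ell\rfloor,0)$ has gain at least $D_{\gamma'\ell}-o_P(1)$. Since $D_S\to\infty$, the first two sets are negligible.

Only the models with $k=0$ and $s>S$ remain, which proves i). Each of them predicts a convex combination of the uniform density and the empirical histogram of level $s$. Statement ii) now follows from the uniform continuity of $f$ and the ergodic theorem. ∎

### 3.2 A criterion of consistency

The next theorem gives the exact condition on the marginal that replaces $D_\infty<\infty$.

**Theorem 2.** *For any distribution $\pi$ on $[0,1)$ the following are equivalent:*

*i) $D_{2s}-D_s\to0$;*

*ii) $r$ is consistent for every stationary ergodic source with marginal $\pi$ and $I<\infty$;*

*iii) $r$ is consistent for every regular first-order Markov chain with marginal $\pi$.*

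*If i) holds and $\pi$ has a density, then the sources in ii) also satisfy $\frac1t\sum_{i\le t}E\|r_i-p_i\|\to0$.*

*Proof.* We first derive ii) from i). Fix $k$, and let $s=\lfloor\ell/(k+2)\rfloor$ and $S=\lceil2\ell\rceil$. Taking expectations in Lemma 1, with the true conditional histograms as $g$, we obtain
$$\tfrac1tE\log r(X_1\dots X_t)\ge D_s+I_k-o(1).$$

For $i\le t$, replace every component of $r_i$ of level above $S$ by the bound (3) of order $0$. That bound has integral at most $1+2t2^{-S}\le1+2/t$. After normalizing, we get a histogram $\bar r_i$ of level $S$, determined by the past, with $r_i\le(1+2/t)\bar r_i$. By (1),
$$\tfrac1tE\log r(X_1\dots X_t)\le D_S+I-\tfrac1t\sum_{i\le t}E\,KL(p_i^S\|\bar r_i)+o(1).$$

The ratio $S/s$ is bounded, so i) gives $D_S-D_s\to0$. Hence the upper limit of the average divergence is at most $I-I_k$. As $k$ is arbitrary, it is zero. Since $\|r_i-\bar r_i\|\le4/t$, Pinsker's inequality yields
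$$\tfrac1t\sum_{i\le t}E\|r_i-p_i^S\|\to0.$$
This proves ii), because $S\to\infty$. Further, $I<\infty$ implies $P_0\ll\pi$ a.s. So if $\pi$ has a density, then $E\|p_0^S-p_0\|\to0$, and the last assertion follows.

Clearly ii) implies iii). Suppose now that i) fails, so that $D_s\to\infty$. We construct a chain for which $r$ is inconsistent.

*Case 1: $\limsup D_s/s<1$.* Take $\gamma,\gamma'$ from Theorem 1 with $C_0=2$, and let $1<a<\gamma'/\gamma$. Each interval $[s,2s]$ is covered by a bounded number of intervals $[u,au]$. So there is $\beta>0$ such that $D_{au}-D_u\ge\beta$ for arbitrarily large $u$. For such $u$ we have $D_{\gamma'\ell}-D_{\gamma\ell}\ge\beta$ whenever $au/\gamma'\le\ell\le u/\gamma$. The set of these times $t$ contains intervals $[T,2T]$ with arbitrarily large $T$.

Let $\bar x$ and $\sigma^2$ be the mean and variance of $\pi$. Here $\sigma>0$, since a point mass has $D_s=s$. Consider the stationary chain
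$$P_i(dy)=\big(1+\eta(X_{i-1}-\bar x)(y-\bar x)\big)\,\pi(dy).$$
For small $\eta>0$ it is regular with $C\le2$ and $\log C<\beta$. At the times just described, Theorem 1 places the predicted mean within $o_P(1)$ of the segment between $\bar x$ and $1/2$. The true conditional mean is $\bar x+\eta\sigma^2(X_t-\bar x)$. As $X_t-\bar x$ takes both signs, the expected distance of the true conditional mean from that segment is a positive constant. Consistency therefore fails for $f(x)=x$.

*Case 2: $\limsup D_s/s=1$.* Then $\pi$ is singular. Otherwise it would dominate a multiple of a bounded density, and concavity of entropy would give $\liminf H(X_0^{[s]})/s>0$. Moreover, $D_S-D_{S-12}\ge6$ for infinitely many $S$.

Take independent $X_i$, so that $C=1$, and let $2^S\le t\le2^{S+1}$ for such an $S$. Since $\psi(1)<6$, Lemma 2 i) and ii) show that the levels $s\le S-12$ are negligible. By (2), all other models predict a density of at least $1/(1+2^{13})$ everywhere. Thus $r_{t+1}\ge2^{-14}$ with probability tending to one. Since $\pi$ is singular, there is a continuous $f\ge0$ with $\int f\,d\pi<2^{-15}\int f\,d\lambda$. Consistency fails for this $f$. ∎

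### 3.3 The selected order

Index $0$ is the case of Theorem 2 i), and index $\infty$ appears in Theorem 1. Between them the predictor keeps a finite part of the past, which can be determined exactly.

**Theorem 3.** *Let the source be regular, and let its marginal have index $c\in(0,\infty)$. Then*

*i) the posterior weight of the set of orders that maximize $I_k-c\log(k+1)$ tends to one in probability;*

*ii) if the maximizer $k$ is unique, then for every $f\in C[0,1]$*
$$E\Big|\int fr_{t+1}\,d\lambda-E\big(f(X_{t+1})\mid X_{t-k+1},\dots,X_t\big)\Big|\to0.$$

*Proof.* Fix an order $k$ and a number $0<\varepsilon<1/(k+1)$. Apply Lemma 2 i) at the level $\lfloor(1-\varepsilon)\ell/(k+1)\rfloor$. Since $\varepsilon$ can be arbitrarily small, the set of models of order $k$ has gain at least
$$D_\ell+I_k-c\log(k+1)-o_P(1). \tag{6}$$
We prove a matching upper bound. Put $S=\lfloor(1+\varepsilon)\ell/(k+1)\rfloor$.

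*Step 1: extreme levels and large orders.* Let $S'=\lfloor\varepsilon\ell/(k+1)\rfloor$. Then
$$\big(Y_0+\dots+Y_k+\ell-(k+1)S\big)^+\le k+1+\sum_{a=0}^k(Y_a-S')^+ .$$
Since $\pi_{S'}\le2^{S'}$,
$$E(Y_0-S')^+\le E\log^+\frac{\pi_S(X_0)}{\pi_{S'}(X_0)}\le D_S-D_{S'}+1=O(1).$$
By Lemma 2 iii), the models of level at least $S$ and order at least $k$ have gain at most $O_P(1)$. They are negligible, because $D_\ell\to\infty$.

Combining this with Lemma 2 ii), we see that the orders at least $k$ together have gain at most $D_\ell+c+\log C-c\log(k+1)+o_P(1)$. Comparison with (6) for order $0$ shows that the orders above some constant form a negligible set. The levels below $\sqrt\ell$ are also negligible, by Lemma 2 ii), since $D_\ell-D_{\sqrt\ell}\to\infty$.

From now on $k$ is fixed and $s$ ranges over $\sqrt\ell\le s\le S$. Our choice of $\varepsilon$ ensures that $2^{ks}\le t^{1-\delta}$ for some $\delta>0$.

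*Step 2: the form of the predictions.* Fix $j$. Let $\tilde q_i^s$ be the histogram of level $j$ of $q_i^{s,k}$. Let $\tilde p_i$ be the histogram of level $j$ of the law of $X_i$ given $X_{i-k},\dots,X_{i-1}$. Write $P(v,B)=P(v_0=v,\,X_0\in B)$ and $P(v)=P(v_0=v)$, and define
$$w_i^s=\frac{2^s}{2^s+2iP(v_i)},\qquad g_i^s=(1-w_i^s)\,\tilde p_i+w_i^s .$$
We claim that
$$E\max_s\|\tilde q_i^s-g_i^s\|_\infty\to0\qquad\text{uniformly in }t/\ell\le i\le t+1. \tag{7}$$

On a cell $B$ of level $j$,
$$\tilde q_i^s=\frac{2^s+2^{j+1}N_i(v_i,B)}{2^s+2N_i(v_i)}. \tag{8}$$
The count $N_{i-k}(v,B)$ depends only on $X_{<i-k}$, and it differs from $N_i(v,B)$ by at most $k$. Regularity gives $P(v_i=v\mid X_{<i-k})\le C^{2k}P(v)$. Therefore, by (4) and the Cauchy–Schwarz inequality,
$$E\frac{|N_i(v_i,B)-iP(v_i,B)|}{iP(v_i)}\le\frac{\mathrm{const}}i\sum_v\Big(1+\sqrt{iP(v)}\Big)=O\Big(\sqrt{2^{ks}/i}\Big).$$
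This bound tends to zero even after summation over $s$ and $B$.

Replace the counts in (8) by $iP(v_i,B)$ and $iP(v_i)$. Since $\tilde q_i^s\le2^j$, the ratio changes by at most a constant times the largest of the relative errors just estimated. The new ratio is
$$w_i^s+(1-w_i^s)\,2^jP(v_i,B)/P(v_i).$$
By martingale convergence, $2^jP(v_i,B)/P(v_i)$ tends a.s. to the value of $\tilde p_i$ on $B$ as $s\to\infty$. So the supremum of their difference over $s\ge\sqrt\ell$ tends to zero in mean, and by stationarity this mean does not depend on $i$. This proves (7).

*Step 3: the likelihoods.* Write $q_i^{s,k}=\tilde q_i^s\cdot(q_i^{s,k}/\tilde q_i^s)$. The quotient of $q_i^{s,k}/\tilde q_i^s$ by $p_i^S/p_i^j$, evaluated at $X_i$, has conditional mean at most one given the past. So, with probability at least $1-S/t$, all $s$ satisfy
$$\sum_{i\le t}\log\frac{q_i^{s,k}}{\tilde q_i^s}(X_i)\le\sum_{i\le t}\log\frac{p_i^S}{p_i^j}(X_i)+\ell.$$
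The variables $\log(p_0^S/\pi_S)(X_0)$ are bounded and converge a.s. to $\log(dP_0/d\pi)(X_0)$, whose mean is $I$. By (5), (1) and the ergodic theorem, the right side divided by $t$ is
$$D_S-D_j+\varepsilon_j+o_P(1), \tag{9}$$
where $\varepsilon_j=I-I(X_0^{[j]};X_{<0})$ tends to zero as $j\to\infty$.

We turn to the factor $\tilde q_i^s$. The variables $g_i^s(X_i)$ lie between a positive constant and $2^j$, because $\tilde p_i\ge\pi_j/C$. Also $\log y\le\log z+(\log e)|y-z|/z$. Hence (7) gives, uniformly in $s$,
$$\frac1t\sum_{i\le t}\log\tilde q_i^s(X_i)\le\frac1t\sum_{i\le t}\log g_i^s(X_i)+o_P(1)=\frac1t\sum_{i\le t}E\log g_i^s(X_i)+o_P(1).$$
Here the times $i<t/\ell$ contribute $O(1/\ell)$, and the equality follows from (4) and a union bound over $s$.

Define the nonrandom numbers
$$b_{s,j}=E\big(w_{t+1}^s\|\tilde p_{t+1}-1\|\big).$$
They are nondecreasing in $s$ and in $j$. By stationarity, $E\|g_i^s-\tilde p_i\|=E(w_i^s\|\tilde p_i-1\|)\ge b_{s,j}$ for $i\le t$. Pinsker's and Jensen's inequalities give
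$$E\log g_i^s(X_i)=E\log\tilde p_i(X_i)-E\,KL(\tilde p_i\|g_i^s)\le D_j+I_k-b_{s,j}^2/2.$$

Add this to (9). The term $\varepsilon_j$ can be removed by applying the result with an arbitrarily large $j'\ge j$ and using $b_{s,j'}\ge b_{s,j}$. Thus, for each fixed $j$ and uniformly in $s$,
$$\tfrac1t\log Q_t^{s,k}\le D_\ell+I_k-c\log(k+1)+c\log(1+\varepsilon)-b_{s,j}^2/2+o_P(1). \tag{10}$$
Since $\varepsilon$ is arbitrary, statement i) follows from (6), (10) and Step 1.

*Step 4: the limit of the predictor.* Let $k$ be the unique maximizer. Fix $j$ and $\eta>0$, and take $\varepsilon$ so small that $c\log(1+\varepsilon)<\eta^2/4$. By (6) and (10), the levels with $b_{s,j}>\eta$ are negligible.

Let $s^*$ be the largest remaining level; it is nonrandom. Since $w_{t+1}^s$ increases with $s$, all remaining levels satisfy
$$\|g_{t+1}^s-\tilde p_{t+1}\|\le w_{t+1}^{s^*}\|\tilde p_{t+1}-1\|.$$
The right side has mean at most $\eta$. By (7), the expected distance between $\tilde p_{t+1}$ and the histogram of level $j$ of $r_{t+1}$ is at most $\eta+o(1)$. As $\eta$ and $j$ are arbitrary, ii) follows. ∎

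*Comment 1.* For a first-order chain the threshold is $I_1=c$. If $I_1>c$, the predictor learns the transition law. If $I_1<c$, it converges to the marginal $\pi$. Independent observations with the same marginal are predicted correctly, so the failure lies entirely in the use of the past.

## 4 A predictor for all stationary ergodic sources

The defect arises because one pair $(s,k)$ has to serve all digits of the next observation. We let each digit have its own mixture, and then choose the number of digits by a bounded loss.

The ingredients are known. Separate models for successive binary decisions appear in Pólya trees [6] and in context-tree weighting [14]. The loss is the quadratic score for telling data from uniform noise, in the spirit of noise-contrastive estimation [7]. Predictors with property i) below are also known [1, 10], as are predictors with property iii) [5, 12]. The theorem adds ii), which has no entropy assumption, and obtains all three with one predictor.

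Let $U$ be a uniquely decodable code, defined for every finite alphabet. We assume that it is universal in mean: its expected length per letter tends to the entropy rate for every stationary ergodic source.

**Theorem 4.** *From any such $U$ one can construct a predictor $\hat r$ such that, for every stationary ergodic source on $[0,1)$,*

*i) $\hat r$ is consistent;*

*ii) if $P_0$ has a density a.s., then $\frac1t\sum_{i\le t}E\|p_i-\hat r_i\|\to0$;*

*iii) if $h<\infty$, then $\frac1t\sum_{i\le t}E\,KL(p_i\|\hat r_i)\to0$.*

*Proof.* *Step 1: a mixture for each digit.* On the alphabet of level $s\ge1$, normalize $2^{-|U|}$ on the words of length $n$, and continue it by independent uniform letters. Let $\mu_s$ be the mixture of these measures with weights $\omega_n$. By Kraft's inequality, $\mu_s(y)\ge\omega_t2^{-|U(y)|}$ for all words $y$ of length $t$.

Put $m_i^0=1$ and $m_i^s(x)=2^s\mu_s(x^{[s]}\mid X_1^{[s]}\dots X_{i-1}^{[s]})$. Let $m_i^{s,j}$ be the histogram of level $j$ of $m_i^s$. For $j\ge1$ define
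$$M_t^{s,j}=\prod_{i\le t}\frac{m_i^{s,j}(X_i)}{m_i^{s,j-1}(X_i)},\qquad G_t^j=\sum_{s\ge0}2^{-s-1}M_t^{s,j},$$
$$g_i^J(x)=\prod_{j=1}^J\ \sum_{s\ge0}\frac{2^{-s-1}M_{i-1}^{s,j}}{G_{i-1}^j}\cdot\frac{m_i^{s,j}(x)}{m_i^{s,j-1}(x)}.$$
The $j$th factor is constant on the cells of level $j$ and has average one on each cell of level $j-1$. So $g_i^J$ is a density, and its histogram of level $j\le J$ is $g_i^j$. Moreover, $\prod_{i\le t}g_i^J(X_i)=\prod_{j\le J}G_t^j$.

Let $a_j=1-H(X_0^{[j]}\mid X_0^{[j-1]},X_{<0})$, so that $\sum_ja_j=h$. Define $a_{s,j}$ in the same way, with the past quantized at level $s$. Then $a_{s,j}\to a_j$ as $s\to\infty$.

Nonnegativity of divergence gives $\frac1tE\log M_t^{s,j}\le a_{s,j}$. By universality, the sum of the left sides over $j\le s$ has lower limit at least $\sum_{j\le s}a_{s,j}$. Hence $\frac1tE\log M_t^{s,j}\to a_{s,j}$ for each $j\le s$. Since $G_t^j\ge2^{-s-1}M_t^{s,j}$ for every $s$, the nonnegative numbers $e_j(t)=a_j-\frac1tE\log G_t^j$ tend to zero. So for every fixed $J$,
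$$\frac1t\sum_{i\le t}E\,KL(p_i^J\|g_i^J)=\sum_{j\le J}e_j(t)\to0. \tag{11}$$

As $M_t^{s,j}=1$ for $s<j$, we have $G_t^j\ge1-2^{-j}$, and hence $e_j(t)\le a_j+2^{1-j}$. The divergence in (11) increases with $J$. If $h<\infty$, monotone and dominated convergence therefore give
$$\frac1t\sum_{i\le t}E\sup_JKL(p_i^J\|g_i^J)=\sum_{j\ge1}e_j(t)\to0. \tag{12}$$

*Step 2: the number of digits.* For a density $g$ let
$$u_g=\frac g{1+g},\qquad\Phi(g)=\int u_g\,d\lambda,\qquad L(g,x)=(1-u_g(x))^2+\int u_g^2\,d\lambda\in[0,2].$$
For $2^n\le i<2^{n+1}$ define the predictor by
$$\hat r_i=\sum_{J=0}^n\alpha_{i,J}\,g_i^J,\qquad\alpha_{i,J}\propto\exp\Big(-2^{-n/2}\sum_{2^n\le i'<i}L(g_{i'}^J,X_{i'})\Big),\qquad\sum_J\alpha_{i,J}=1.$$

Exponential weights with rate $\eta$, $N$ experts and losses in $[0,2]$ have regret at most $(\ln N)/\eta+\eta T/2$ over $T$ steps [3, Theorem 2.2]. Summing over the dyadic blocks of time, we get for every fixed $j$
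$$\sum_{i\le t}\sum_J\alpha_{i,J}L(g_i^J,X_i)\le\sum_{i\le t}L(g_i^j,X_i)+o(t), \tag{13}$$
with a nonrandom remainder.

Let $p$ denote either $p_i^j$ with $j\ge J$, or $p_i$ if it exists. Completing the square gives
$$E\big(L(g_i^J,X_i)\mid X_{<i}\big)=\Phi(p)+\int(1+p)\big(u_{g_i^J}-u_p\big)^2d\lambda. \tag{14}$$
By concavity, $\Phi(p_i^j)$ decreases with $j$ to a limit $\Phi_i$, which equals $\Phi(p_i)$ if $p_i$ exists. Let $\Delta_{i,J}\ge0$ be the left side of (14) minus $\Phi_i$. For any array $Z_{i,J}$ write
$$\mathbb E_tZ=\frac1t\sum_{i\le t}E\sum_J\alpha_{i,J}Z_{i,J}.$$

For $J=j$ and $p=p_i^j$, the integral in (14) is at most $(1+2^j)\|g_i^j-p_i^j\|$. So (11) and (13) give $\limsup\mathbb E_t\Delta\le E(\Phi(p_0^j)-\Phi_0)$. Letting $j\to\infty$, we obtain
$$\mathbb E_t\Delta\to0. \tag{15}$$

*Step 3: the three statements.* We have $p-g=(u_p-u_g)(1+p)(1+g)$ and $\|p-g\|=2\int(p-g)^+d\lambda$. Hence, for $p$ as in (14) and any $A>0$,
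$$\|p-g_i^J\|\le2\int_{p>A}p\,d\lambda+2(1+A)^2\sqrt{\Delta_{i,J}}. \tag{16}$$

For ii), take $p=p_i$, use (15) and the convexity of the norm, and let $A\to\infty$.

For i), fix $j$ and take $p=p_i^j$, $A=2^j$. Then (15) and (16) give
$$\mathbb E_t\big(\mathbf 1\{J<j\}\,\|p_i^j-g_i^J\|\big)\to0. \tag{17}$$
For $J\ge j$, the histogram of level $j$ of $g_i^J$ is $g_i^j$, to which (11) applies. So the average expected distance between $p_i^j$ and the histogram of level $j$ of $\hat r_i$ tends to zero. As $j$ is arbitrary, i) follows.

For iii), note that $KL(p_i\|g_i^J)=KL(p_i\|p_i^J)+KL(p_i^J\|g_i^J)$. For $J<j$ we have $p_i^j\le2^jp_i^J$. Passing to a histogram does not increase the norm, so $\|p_i^J-g_i^J\|\le\|p_i^j-g_i^J\|$. Therefore
$$KL(p_i^j\|p_i^J)\le2^j(\log e)\|p_i^j-p_i^J\|\le2^{j+2}\|p_i^j-g_i^J\|.$$
It follows that for all $J$
$$KL(p_i\|g_i^J)\le KL(p_i\|p_i^j)+2^{j+2}\,\mathbf 1\{J<j\}\,\|p_i^j-g_i^J\|+\sup_{J'}KL(p_i^{J'}\|g_i^{J'}).$$
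Apply $\mathbb E_t$. The last two terms tend to zero by (17) and (12). The first has mean $\sum_{n>j}a_n$, which is arbitrarily small. Convexity of the divergence completes the proof. ∎

## 5 Examples

### 5.1 Densities with one peak

Let $1=\tau_0>\tau_1>\dots$ tend to zero, with $\tau_s/\tau_{s-1}\to1$. Spread the mass $\tau_{s-1}-\tau_s$ uniformly over $[2^{-s},2^{1-s})$. The $s$th digit is then fair unless all earlier digits are zero. With $H_2$ the binary entropy,
$$D_s-D_{s-1}=\tau_{s-1}\big(1-H_2(\tau_s/\tau_{s-1})\big)\sim\tau_s .$$
Each of the following marginals has a density and has $D_\infty=\infty$.

| $\tau_s$, asymptotically | Index | Behaviour of $r$ on a regular source |
|---|---|---|
| $1/(s\log s)$ | $0$ | consistent in total variation (Theorem 2) |
| $a/s$ | $a\ln2$ | uses an order maximizing $I_k-a\ln(k+1)$ (Theorem 3) |
| $s^{-1/2}$ | $\infty$ | uses order $0$ (Theorem 1) |

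In the middle row the density is of order $1/(x\log^2x)$ near zero. Any regular source with uniform marginal can be given each of these marginals by an increasing change of variable, which preserves regularity and all $I_k$. So the memory used by $r$ depends on the scale on which the data are recorded.

### 5.2 Rare zeros

Take a regular source with $h<\infty$, for which $r$ is consistent. Replace each observation by $0$, independently with probability $a\in(0,1)$. The new source is regular and has $D_s=as+O(1)$. By Theorem 1 the predictor now uses order $0$, however small $a$ is.

### 5.3 A rotation

The condition $I<\infty$ cannot be omitted from Theorem 2. Let $X_0$ be uniform and $X_i=X_{i-1}+(\sqrt5-1)/2 \bmod 1$, so that $D_s=0$ for all $s$.

Any $n$ consecutive points are at least $1/(3n)$ apart, so a cell of level $s$ contains at most $1+3n2^{-s}$ of them. By (2), the models of order $0$ have gain at most $\log3$. Each cell has at most two successors, so by Lemma 1 the model $(\lfloor\ell/2\rfloor,1)$ has gain at least $\ell/2-O(1)$. The models of level at most $s$ have gain at most $s$. Hence the posterior concentrates on $k\ge1$ and $s\ge\ell/2-O(1)$.

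For those models $N_{t+1}(v)\le1+3t2^{-s}=O(2^s)$. By (2), $r_{t+1}$ is eventually bounded below by a positive constant, and so is the predicted variance. The true conditional variance is zero. Thus $r$ is inconsistent for this source, whereas $\hat r$ is consistent for all the sources of this section.
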